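# Active Learning of a Typical Halfspace

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pool-based active learning of halfspaces when the pool is arbitrary and the target is random. The benchmark is OPT, the least number of queries that suffices to label the pool for every target. The greedy algorithm ALuMA is within a factor of $O(d\ln(2/\gamma))$ of OPT in dimension $d$, for targets with margin $\gamma$. We ask whether the factor $d$ is the price of a few exceptional targets, and find that the answer depends on the algorithm. We give an efficient algorithm that always labels a pool of $m$ points correctly, with $O(\mathrm{OPT}\cdot\ln m/\ln\ln m)$ queries on average over the unit ball. This factor involves neither the dimension nor the margin, and the query bound holds under every log-concave prior. In contrast, we construct pools of polynomial size on which exact greedy volume splitting needs $d^{1-\epsilon}\cdot\mathrm{OPT}$ queries for almost all targets.

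## 1. Introduction

A pool-based active learner is given $m$ unlabeled points and tries to find all their labels while paying for only a few. When the labels come from a halfspace in $\mathbb{R}^d$, the possible savings depend on the pool: some pools need $O(\ln m)$ queries and others need $m$. It is therefore natural to compare a learner with OPT, the worst-case number of queries of the best strategy for the given pool.

Gonen et al. (2011) obtained such a guarantee with an efficient algorithm. Their algorithm, ALuMA, follows the principle of Tong and Koller (2002) and queries the point that splits the volume of the version space most evenly. If the target has margin $\gamma$, then after $O(\mathrm{OPT}\cdot d\ln(2/\gamma))$ queries a majority vote labels the whole pool correctly. The factor $d$ is a real limitation, as the following example shows.

**Example 1** *Let the pool consist of the vectors $e_i-e_j$ for $i<j$. Labeling it amounts to sorting the coordinates of the target, so $\mathrm{OPT}=\Theta(d\ln d)$, and the bound above exceeds the size of the pool. More generally, $\mathrm{OPT}\ge d$ for every pool that spans $\mathbb{R}^d$. For such pools the bound says nothing unless $m>d^2$.*

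ALuMA is designed around the uniform distribution on the unit ball. Its analysis first bounds the progress made on a random target, and then passes to an individual target, whose labeling may have probability as small as $(\gamma/2)^d$. This suggests a question. *How many queries, compared with OPT, does a typical target cost?*

We give two answers. First, a logarithmic factor suffices. On every pool, an efficient algorithm uses $O(\mathrm{OPT}\cdot\ln(m/\delta))$ queries with probability $1-\delta$ over the target. A different setting of its parameters gives $O(\mathrm{OPT}\cdot\ln m/\ln\ln m)$ queries in expectation. Second, the greedy rule does not achieve this. It can lose a factor of $d^{1-\epsilon}$ on almost all targets, under the very distribution it is built on. Gonen et al. (2013) left open whether the dependence of their bound on $d$ is tight. Our second result shows that its exponent cannot be improved, even on average.

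The earlier competitive guarantees that we know of treat halfspaces as an abstract finite class $\mathcal H$. Hegedüs (1995) obtained a factor of order $\ln|\mathcal H|$, or slightly less, by repeatedly testing the majority labeling. Greedy selection is within a factor of $O(\ln(1/p_{\min}))$ of the optimal average cost, where $p_{\min}$ is the least prior probability of a labeling (Dasgupta, 2005; Golovin and Krause, 2010); see Li et al. (2020) for a refinement. Price and Zhou (2023) obtain a factor of $O(\ln|\mathcal H|)$ in the agnostic setting, and show that it is NP-hard to improve for general classes. A spanning pool has $|\mathcal H|\ge2^d$. Thus on pools of polynomial size all these factors are at least linear in $d$, up to a logarithm.

Bounds that are nearly linear in $d$ are known when the *data* are uniform or log-concave (Freund et al., 1997; Balcan and Long, 2013), or when the learner may query outside the pool (Hopkins et al., 2020). We assume nothing about the data, and query only pool points.

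Our algorithm borrows from Hegedüs the step of querying a certificate for the majority labeling. The usual analysis credits this step with halving the version space, which leads to $\ln|\mathcal H|$ repetitions. We show that under a log-concave prior it reduces the expected uncertainty about *every label simultaneously*, so that $O(\ln m)$ repetitions suffice. The proof applies the inequality of Grünbaum (1960) to the part of the version space that contradicts a given label. The use of this inequality to relate a majority vote to a centroid is known (Gilad-Bachrach et al., 2004; Alon et al., 2026). Our measure of uncertainty, $\sqrt{q(1-q)}$, is familiar from decision-tree learning (Kearns and Mansour, 1999) and channel polarization (Arıkan, 2009).

Section 2 defines the problem and Section 3 states the results. The algorithm appears in Section 4, and its analysis is outlined in Section 5. Section 6 describes the pools on which the greedy rule is slow. Full proofs are in Appendix A and Appendix B.

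## 2. Formal Problem Statement

The pool is a set $X=\{x_1,\ldots,x_m\}$ of nonzero vectors in $\mathbb{R}^d$, with $m\ge3$. A target $w^*$ assigns the labels $L(i)=\operatorname{sgn}\langle w^*,x_i\rangle$. We consider only targets for which all these inner products are nonzero. Let $\mathcal H$ be the set of labelings obtained in this way. As in Gonen et al. (2011), OPT is the least $N$ such that some algorithm determines the labeling with at most $N$ queries for every target. No limit is placed on the running time of this algorithm.

The targets that induce a given labeling form an open polyhedral cone, its *cell*. A *teaching set* of the labeling consists of one pool point for each facet of the cell. Any target that agrees with the labeling on a teaching set agrees with it everywhere. Let TD be the largest number of facets of a cell; this is the teaching dimension of Goldman and Kearns (1995). We have

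$$\mathrm{OPT}\ \ge\ \max\{\mathrm{TD},\ \log_2|\mathcal H|\}. \tag{1}$$

The second bound holds because answers are binary. For the first, crossing a facet changes only the labels of the pool points normal to it, so one of these points must be queried.

A *log-concave prior* is a probability distribution $\mathbb{P}$ on $\mathbb{R}^d$ with a log-concave density. The main example is the uniform distribution on the unit ball $\mathbb{B}_1^d$. The *version space* $V$ is the cone of targets consistent with the answers received so far. The *posterior* $\mathbb{P}_V=\mathbb{P}(\cdot\mid V)$ is again log-concave. The *balance* of a pool point is

$$b_V(x)=\min\{\mathbb{P}_V(\langle w,x\rangle>0),\ \mathbb{P}_V(\langle w,x\rangle<0)\}.$$

The *majority vote* gives each point its more probable label, with ties going to $+1$. The *greedy rule* queries a point of maximal balance, breaking ties by an arbitrary fixed order on the pool. Under the uniform prior, this is the selection rule of ALuMA with exact volumes.

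## 3. Main results

The first theorem bounds the number of queries by a sum of two terms, one for each lower bound in Equation (1).

**Theorem 1** *Let $X$ be any pool, let $\mathbb{P}$ be any log-concave prior, and let $\beta\in(0,10^{-4}]$ and $\delta\in(0,1)$. There is an algorithm with the following properties.*

1. *It returns the correct labeling for every target.*
2. *With probability at least $1-\delta$ over $w^*\sim\mathbb{P}$ and its own coins, its number of queries is at most*
$$\frac2\beta\ln\frac{4|\mathcal H|}{\delta}+\mathrm{TD}\cdot\left(2+\frac{4\ln(2m/\delta)}{\ln(1/\beta)}\right).$$
3. *For the uniform prior on $\mathbb{B}_1^d$ and a rational pool, it runs in time polynomial in the input length, $1/\beta$ and $\ln(1/\delta)$.*

**Corollary 2** *For every pool and every log-concave prior, suitable choices of the parameters give each of the following guarantees.*

1. *With probability at least $1-\delta$, the number of queries is $O(\mathrm{OPT}\cdot\ln(m/\delta))$.*
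2. *The expected number of queries is $O(\mathrm{OPT}\cdot\ln m/\ln\ln m)$.*

*The implied constants are universal.*

The logarithmic dependence on $\delta$ also covers exceptional targets. Under the uniform prior, a labeling of $X\subseteq\mathbb{B}_1^d$ with margin $\gamma$ has probability at least $(\gamma/2)^d$ (Gonen et al., 2011, Lemma 13). Applying item (1) with confidence $\delta(\gamma/2)^d$ gives a factor of $O(d\ln(2/\gamma)+\ln(m/\delta))$ for every such target, with probability $1-\delta$.

The next theorem shows that the greedy rule does not satisfy Corollary 2, even if it may stop early and take a majority vote.

**Theorem 3** *For every $\epsilon>0$ there are a constant $C$ and a sequence of pools of $m\le d^C$ unit vectors in $\mathbb{R}^d$, with $d\to\infty$, for which the following holds. Under the uniform prior on $\mathbb{B}_1^d$, with probability $1-o(1)$ over the target, the majority vote mislabels the pool after each of the first $d^{1-\epsilon}\cdot\mathrm{OPT}$ greedy queries.*

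By a union bound, all but an $o(1)$ fraction of the targets have margin at least $1/(md)$. On these pools the greedy rule therefore typically loses a factor between $d^{1-\epsilon}$ and $O(d\ln d)$, while the algorithm of Theorem 1 loses $O(\ln d/\ln\ln d)$ on average.

## 4. The Split-or-Verify algorithm

As long as some point is reasonably balanced, the algorithm queries it. When no such point exists, the majority vote is itself induced by a halfspace. The algorithm then queries a whole teaching set of this labeling. We call this a *round*.

A round is not abandoned at the first disagreement, and it includes points whose labels are nearly certain. The greedy rule would postpone such points.

---

**Algorithm 1** Split-or-Verify

---

1. **Input:** $X$, the label oracle, $\mathbb{P}$, $\beta$, $\delta$.
2. By sampling from the current version space $V$, estimate $\mathbb{P}_V(\langle w,x\rangle>0)$ for all $x\in X$ to within $\beta/4$, with failure probability at most $\delta/(2m+2)$.
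3. If some point has estimated balance at least $3\beta/4$, query it and go to step 2.
4. Let $\hat L$ be the estimated majority vote. If $\hat L\notin\mathcal H$, query all remaining points and return the labels.
5. Compute a teaching set $S$ of $\hat L$ and query all its points that have not yet been queried.
6. If the labels of $S$ agree with $\hat L$, return $\hat L$. Otherwise go to step 2.

---

The output is correct by the definition of a teaching set. The samples agree with all past answers, so every iteration but the last queries a new point. Thus step 2 is executed at most $m+1$ times.

Step 4 is a linear program. A teaching set is found by discarding redundant constraints one at a time, again by linear programming. For a rational pool, linear programming also finds a ball inside $V\cap\mathbb{B}_1^d$ whose radius has polynomial bit length. One can then sample from this convex body to within total variation distance $\beta/8$ in polynomial time (Dyer et al., 1991; Kannan et al., 1997). By Hoeffding's inequality, $O(\beta^{-2}\ln(m/\delta))$ samples suffice for step 2. This proves items (1) and (3) of Theorem 1.

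## 5. Proof outline

Each query in step 3 removes a $\beta/2$ fraction of the version space, and the cell of a typical target has probability at least about $1/|\mathcal H|$. This gives the first term of Theorem 1. The main task is to bound the number of rounds.

Fix a round and a point $x$, and let $H_x$ be the halfspace of targets that contradict the majority on $x$. The centroid of $V\cap H_x$ lies outside the majority cell, so it contradicts the majority on some $s\in S$. By Grünbaum's inequality,

$$\mathbb{P}_V(H_s\mid H_x)\ge1/e,\qquad\text{whereas}\qquad \mathbb{P}_V(H_s)<\beta .$$

Thus the label of $s$ is a good statistical test for the label of $x$, however small $\mathbb{P}_V(H_x)$ is.

Repeating the argument gives an even better test (Lemma 5). Since the round queries all of $S$, it performs such a test for every $x$ at once. As a result, the potential

$$\Phi(V)=\sum_{x\in X}\sqrt{b_V(x)(1-b_V(x))}$$

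shrinks in expectation by a factor of $\beta^{1/4}$ in each round (Lemma 6). The potential is initially at most $m/2$, and it bounds the probability that the majority vote is wrong. This gives the second term.

## 6. A pool on which greedy splitting is slow

The pool consists of search problems placed on the nodes of a tree. Solving a node means finding a positive point among many rarely positive ones. A solution activates the children of the node. It also makes certain other points informative, and these reveal everything that precedes the node in depth-first order.

A good strategy scans children from last to first, and pays for only one branch of the tree. The greedy rule is led through the tree from first to last, so it gains access to each shortcut only after the shortcut has become useless.

**Parameters.** Fix an integer $r\ge3$ and let $n\to\infty$ through even integers. Here and in Appendix B, implied constants may depend on $r$. Set

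$$\Delta=n^{r+3},\qquad M=\Delta^{12},\qquad Q=M^{3r},\qquad \ell=\ln M,\qquad \delta_\lambda=Q^{-12\lambda}.$$

Let $\Psi$ be the standard Gaussian upper tail, and define $\tau$ by $\Psi(\tau)=1/(n^2M\ell)$. Then $\tau^2=\Theta(\ell)$.

**Coordinates.** Take the complete $n$-ary tree of depth $r$, with its nodes in depth-first preorder. Write $u^+$ for the last node in the subtree of $u$. The root owns a coordinate $w_0$ and a vector $w_\circ$ of $n$ more coordinates. Every other node $u$ owns $n^2$ *blocks* of $\lceil5\ell^3\rceil$ coordinates each.

In each block fix $M$ unit vectors with pairwise inner products at most $1/\ell$. Normalized random sign vectors have this property with positive probability. Let $A_u$ be the set of these $n^2M$ *directions*.

The coordinates are $w_0,\ldots,w_D$, where $D=\Theta(n^{r+2}\ell^3)$. We identify pool points with linear forms in $w$, and write $y=w/w_0$. A form $h$ *fires* if $h(y)>0$. Coordinate $i$ is *small* if $|y_i|\le\ell$.

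**Scores.** A *route* to $u$ is a sequence of directions, one from each non-root node on the path to $u$. Its *support* consists of coordinate $0$ and the blocks of its directions. The empty route has score $g_\emptyset=5w_0$. If $\pi$ is a route to $u$, the node $v$ is the $j$-th child of $u$ and has depth $t$, and $a\in A_v$, set

$$g_{\pi a}=\tau\langle a,w\rangle-\Big(\tau^2-2t+\frac jn\Big)w_0+\ell^4\,(g_\pi-5w_0).$$

All scores have $\ell_1$-norm $\ell^{O(1)}$. If the support of $\pi a$ is small, the first two terms are $O(\ell^3)$ at $y$, and hence

$$g_\pi(y)\le4\quad\Longrightarrow\quad g_{\pi a}(y)\le-5. \tag{2}$$

**The pool.** A *pencil* is a finite set of forms $f-\theta f'$ in which only the scalar $\theta$ varies. A single form counts as a pencil. A *noise of size $\eta$* on a set of coordinates is a form whose coefficients on that set are independent and uniform in $[-\eta,\eta]$, and are zero elsewhere. The pool is the union of the following pencils. Each $\xi$ is a fresh noise, common to the members of one pencil.

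1. **Caps.** For each nonempty route $\pi$ to a node $u$, the form $g_\pi+\xi$. Its *home* and its *reach* are both $u$. Its support is that of $\pi$, and $\xi$ has size $Q^{-1}$ on this support.
2. **Keys.** For each route $\pi$ to $u$, the *single key* $g_\pi-2w_0+\xi$, with home and reach $u$. For each two distinct routes $\pi,\pi'$ to $u$, the *pair key* $\frac12(g_\pi+g_{\pi'})-3w_0+\xi$, with home $u$ and reach $u^+$. The support of a key is the union of the supports of its routes, and $\xi$ has size $Q^{-1}$ on it.
3. **Rulers.** Each key $k$ receives an independent random *level*, which is at least $\lambda$ with probability $M^{-(\lambda-1)/2}$, for $\lambda=1,2,\ldots$. Suppose its level is $\lambda$. For each coordinate $i$ owned by a node up to the reach of $k$, including $i=0$, take the pencil
$$k+\xi+Q^{-4}w_i-\theta w_0,\qquad \theta\in\delta_\lambda\mathbb{Z}\cap[2\ell Q^{-4},\,n].$$
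It has the home, reach and level of $k$. Its support is that of $k$ together with $i$, and $\xi$ has size $Q^{-5}$ on it.
4. **Outer pencils.** For $1\le i,j\le D$ and $s\in\{0,1\}$, the forms $w_0$ and $\ell w_0\pm w_i$, and the pencil
$$w_0+sw_j/\ell-\theta w_i,\qquad \theta\in\delta_{7r+1}\mathbb{Z}\cap[-3/\ell,\,3/\ell].$$

There are at most $Q$ pencils of the first three kinds, and every form has $\ell_1$-norm at most $2n$.

The caps are the search problems and the rulers are the shortcuts. The pair keys, noises, levels and outer pencils keep OPT small on atypical targets. The random levels follow the idea of skip lists (Pugh, 1990).

Appendix B shows that $\mathrm{OPT}=O(n^3M)$, while with probability $\ell^{-O(1)}$ the greedy rule needs $n^{r+2}M/\ell^{O(1)}$ queries. A direct sum of $n$ copies raises this probability to $1-o(1)$.

## 7. Discussion

For a typical target, an efficient learner can come within a logarithmic factor of OPT on every pool. Choosing the most even split is not enough to achieve this.

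We do not know whether the factor $\ln m/\ln\ln m$ can be replaced by a constant. Our benchmark is the worst-case optimum used for ALuMA, and we make no claim relative to the optimal average cost, which can be smaller. Finally, Theorem 3 concerns the exact greedy rule, and so it limits any analysis that covers all approximately greedy rules. Its proof uses small differences between balances. It leaves open how well a greedy rule can do if its estimates are deliberately randomized.

## Appendix A. Analysis of Split-or-Verify

We use two classical inequalities. The second is needed only in Appendix B.

**Lemma 4** *Let $\mu$ be a probability distribution with a log-concave density.*

1. *(Grünbaum, 1960; Lovász and Vempala, 2007.) Every closed halfspace that contains the mean of $\mu$ has measure at least $1/e$.*
2. *(Borell, 1974.) If $K$ is convex, $K=-K$ and $\mu(z+K)\ge3/4$, then $\mu(z+tK)\ge1-3^{-t/2}$ for all $t\ge1$.*

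### A.1 A Teaching Set Tests Every Label

Given a version space $V$ with majority vote $\hat L$, let $H_x=\{w:\hat L(x)\langle w,x\rangle<0\}$. Thus $\mathbb{P}_V(H_x)=b_V(x)$.

**Lemma 5** *Suppose that all balances are smaller than $\beta\le1/e$. Then $\hat L\in\mathcal H$. Moreover, let $S$ be a teaching set of $\hat L$. For every $x\in X$ and every integer $k\ge1$ there is an event $A$, determined by the labels of $S$, such that*

$$\mathbb{P}_V(A)\le k\beta\qquad\text{and}\qquad \mathbb{P}_V(H_x\setminus A)\le(1-1/e)^k\,\mathbb{P}_V(H_x).$$

**Proof** By Lemma 4(1), the mean of $\mathbb{P}_V$ is not in the closure of any $H_x$. Hence it induces the labeling $\hat L$.

Let $K_0=V\cap H_x$. Suppose that $K_j\subseteq K_0$ is convex and has positive probability. The mean of $\mathbb{P}(\cdot\mid K_j)$ lies in $H_x$, and so it is outside the closed cell of $\hat L$. It therefore lies in $H_{s}$ for some $s=s_{j+1}\in S$. By Lemma 4(1), the convex set $K_{j+1}=K_j\setminus H_{s_{j+1}}$ satisfies

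$$\mathbb{P}(K_{j+1})\le(1-1/e)\,\mathbb{P}(K_j).$$

Continue for $k$ steps, or until the probability is zero, and let $A$ be the union of the sets $H_{s_j}$. ∎

**Lemma 6** *Suppose that all balances are smaller than $\beta\le10^{-4}$. Let $V'$ be the version space after $S$ is queried, for a target drawn from $\mathbb{P}_V$. Then $\mathbb{E}\,\Phi(V')\le\beta^{1/4}\Phi(V)$.*

**Proof** Fix $x$, let $q=b_V(x)$, and apply Lemma 5 with $k=\lceil3\ln(1/\beta)\rceil$, so that $(1-1/e)^k\le\beta$. The function $\sqrt{q(1-q)}$ is concave, and the labels of $S$ determine $A$. Hence the expected contribution of $x$ to $\Phi(V')$ is at most what it would be if only the occurrence of $A$ were revealed, namely

$$\sqrt{\mathbb{P}_V(A\cap H_x)\,\mathbb{P}_V(A\setminus H_x)}+\sqrt{\mathbb{P}_V(H_x\setminus A)\,\mathbb{P}_V(H_x^c\setminus A)}\ \le\ \sqrt{qk\beta}+\sqrt{q\beta}.$$

For $\beta\le10^{-4}$ we have $\sqrt k+1\le\beta^{-1/4}\sqrt{1-\beta}$. The right-hand side is thus at most $\beta^{1/4}\sqrt{q(1-q)}$. Summing over $x$ proves the claim. ∎### A.2 Counting the Queries

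**Proof of Theorem 1** Only item (2) remains. With probability at least $1-\delta/2$, all the estimates are accurate. Given the past answers, the coins of the algorithm are independent of the target. So the posterior given the entire history, including the coins, is $\mathbb{P}_V$.

When the estimates are accurate, a query in step 3 has balance at least $\beta/2$. It multiplies $\mathbb{P}(V)$ by at most $1-\beta/2$. The cells of probability less than $\delta/(4|\mathcal H|)$ have total probability at most $\delta/4$. For a target in any other cell, step 3 is therefore executed at most $(2/\beta)\ln(4|\mathcal H|/\delta)$ times.

If step 4 is reached with accurate estimates, then all balances are below $\beta$ and $\hat L$ is the true majority vote. It belongs to $\mathcal H$ by Lemma 5, so a round takes place. Let $\Phi_i$ be the potential at the start of round $i$. Set $\Phi_i=0$ if there is no such round, or if an estimate has failed before it.

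By concavity, no query increases the expected potential. Lemma 6 thus gives

$$\mathbb{E}\,\Phi_i\le(m/2)\,\beta^{(i-1)/4}.$$

A round fails to be the last only if $\hat L$ is wrong. This has conditional probability at most $\sum_xb_V(x)\le\Phi(V)$. Take $i=1+\lceil4\ln(2m/\delta)/\ln(1/\beta)\rceil$. The probability that round $i$ is reached with accurate estimates and is not the last is then at most $\delta/4$. Each round costs at most TD queries, and a union bound completes the proof. ∎

**Proof of Corollary 2** For item (1), take $\beta=10^{-4}$ and use Equation (1).

For item (2), first keep a single point from each set of parallel pool points. This does not change OPT, so we may assume that the $m$ points define distinct hyperplanes. Then $|\mathcal H|\ge m$, and $\ln m\le\mathrm{OPT}$. Take $\delta=1/m$ and $\beta=\min\{10^{-4},(\ln m)^{-1/2}\}$. The two terms in Theorem 1 become $O(\mathrm{OPT}\sqrt{\ln m})$ and $O(\mathrm{OPT}\ln m/\ln\ln m)$. The algorithm never makes more than $m$ queries, so the failure event adds at most one query to the expectation. ∎

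## Appendix B. Analysis of the Greedy Rule

Throughout this appendix the pool is that of Section 6, and $n$ is sufficiently large.

### B.1 The Pool Has a Small OPT

Call a cap, key, ruler or route *small* if its entire support is small.

**Lemma 7** *With probability $1-o(1)$ over the noises and levels, the following hold.*

1. *All levels are at most $7r$. In particular, the pool has $n^{O(1)}$ points.*
2. *Let $z\in[-\ell,\ell]^{D+1}$ have $z_i=1$, and consider only pencils with $i$ in their support. At most $D^2$ caps and keys $h$ have $|h(z)|\le Q^{-3}$. For each $\lambda\le7r+1$, at most $D^2$ rulers of level less than $\lambda$ have a member with $|h(z)|\le Q^5\delta_\lambda$.*
3. *For every $y$ and every node $u$, among the small keys of reach $u$ with $k(y)>Q^{-3}$, at most $D^2\sqrt M$ attain the largest level.*

**Proof** Item (1) fails with probability at most $QM^{-7r/2}$.

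For item (2), let $\zeta$ be the threshold in question. Round $z$ to a grid of mesh $\zeta/(2n)$, keeping $z_i=1$. This changes each $h(z)$ by at most $\zeta$, and there are $e^{O(D\ln n)}$ grid points.

Fix a grid point. Condition on everything except the $i$-th noise coefficients of the pencils being counted. A pencil with $N$ members and noise of size $\eta$ has a member with $|h(z)|\le2\zeta$ with probability at most $2N\zeta/\eta$, independently of the others. This is $2Q^{-2}$ for caps and keys. For rulers it is at most $2(n/\delta_{\lambda-1})Q^{10}\delta_\lambda=2nQ^{-2}$. Both are below $1/(2Q)$, so the probability that $D^2$ of these events occur is at most $2^{-D^2}$. A union bound gives item (2).

The set of keys in item (3) is determined by $u$ and by the position of $y$ relative to at most $Q+2D$ hyperplanes, which do not depend on the levels. Hence there are $e^{O(D\ln n)}$ such sets. Fix one, and fix $\lambda\le7r$. The probability that more than $D^2\sqrt M$ of its keys reach level $\lambda$ and none exceeds it is at most $(1-M^{-1/2})^{D^2\sqrt M}\le e^{-D^2}$. ∎

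Fix a pool with these properties. To apply item (2) to small pencils, we take $i=0$ and obtain $z$ from $y$ by zeroing the coordinates that are not small.

To *resolve* a pencil is to find all its labels. The labels are monotone in $\theta$, so this takes $O(\ln n)$ queries. A pencil is *split* if its labels are not all equal. In that case its labels determine the sign of $f'(w)$, and they place $f(w)/f'(w)$ between two consecutive values of $\theta$. A small key *works* if all its small rulers are split.

**Lemma 8** *Let $k$ be a small key of level $\lambda$.*

1. *If $k$ does not fire, then no member of its small rulers fires. If $k(y)>Q^{-3}$, then $k$ works.*
2. *Suppose that $k$ works and that $w'$ labels its small rulers as $w$ does. Then $w_0'$ and $w_0$ have the same sign, and $|y'_i-y_i|\le4Q^4\delta_\lambda$ for every small coordinate $i$ owned by a node up to the reach of $k$.*

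**Proof** For a small ruler, $|\xi(y)+Q^{-4}y_i|<2\ell Q^{-4}$ and $|k(y)|=\ell^{O(1)}$. Comparing with the range of $\theta$ gives item (1).

For item (2), the form $k+\xi+Q^{-4}w_i$ of each small ruler changes by at most $\delta_\lambda$ between $y$ and $y'$. Let $\rho$ be the largest of the differences $|y_i'-y_i|$ in question. Subtract the ruler of coordinate $0$ from the ruler of a maximizing coordinate. Each noise has $\ell_1$-norm at most $Q^{-4}/4$, so $Q^{-4}\rho\le2\delta_\lambda+Q^{-4}\rho/2$. ∎

In the situation of item (2), a pool form supported on these coordinates changes by at most $Q^5\delta_\lambda\le Q^{-3}$. Also, by Lemma 7(2), at most $D^2$ small keys fire without working.

**Lemma 9** $\mathrm{OPT}=O(n^3M)$.

**Proof** A pencil is *determined* if all targets consistent with the answers label it in the same way. The strategy has a preliminary step, a subroutine, and a main loop.

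*Preliminary step.* Resolve all outer pencils. This reveals the sign of $w_0$ and which coordinates are small. Suppose that coordinate $i$ is not small and $|w_j|\le|w_i|$. Then both outer pencils of $(i,j)$ are split. They determine the sign of $w_i$, and they determine $w_0/w_i$ and $w_j/w_i$ to within $2\ell\delta_{7r+1}$.

Apply Lemma 7(2) to $w/w_i$, with the coordinates of absolute value greater than $1$ replaced by zero. Among the pencils whose support has its largest coordinate at $i$, at most $2D^2$ are undetermined. Resolve these for every such $i$. The total cost is $O(D^3\ln n)\le M$.

Only small pencils can now be undetermined. In the rest of the proof, all pencils and routes are understood to be small.

*Subroutine.* Suppose that we have resolved the rulers of a working key of reach $u$. We claim that $M$ more queries determine all caps and keys with home at most $u$, and all rulers with reach at most $u$.

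By Lemma 8(2) and Lemma 7(2), at most $D^2$ of these caps and keys are undetermined. Query them. The rulers of keys that do not fire are then determined, by Lemma 8(1).

For each node $u'\le u$, go through the firing keys of reach $u'$ in order of decreasing level, resolving their rulers. Stop after completing the first level $\lambda$ that contains a working key, if there is one. By Lemma 8(1) and Lemma 7, at most $D^2+D^2\sqrt M$ keys are processed. Any remaining firing keys have level less than $\lambda$. By Lemma 8(2) and Lemma 7(2), at most $D^2$ of their rulers are undetermined, and we resolve these too. The total cost is $O(\Delta D^3\sqrt M\ln n)\le M$.

*Main loop.* We maintain a node $u$ and a route $\pi$ to $u$ with two properties:

- Every pencil whose home is not a proper descendant of $u$ is determined.
- Every other route to $u$ is known to have score at most $4$.

Resolving the root key and its rulers establishes this at the root.

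Go through the children $v$ of $u$ from last to first. For each $a\in A_v$, query the cap and the single key of $\pi a$. If the key fires, resolve its rulers. Stop at the first key that works.

If a child $v$ is passed without stopping, then all routes to $v$ have score at most $2.1$. For extensions of $\pi$ this follows from Lemma 8(1), and for other routes from Equation (2). So no pair key at $v$ fires, nothing at a proper descendant of $v$ fires, and the whole subtree of $v$ is determined. If all children are passed, we are done.

Otherwise we stop at some child $v$ and call the subroutine. It determines the subtrees of the earlier children, and everything at $v$ except possibly the rulers of firing pair keys. Resolve the rulers of these keys, one key at a time. If one of them works, its reach is $v^+$, and a second call to the subroutine finishes the labeling.

If none works, then any two distinct routes to $v$ have total score at most $6.1$. All these scores are known to within $o(1)$, by Lemma 8(2). So all routes to $v$ but one are known to have score at most $4$, and we continue from $v$ with the remaining route.

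There are at most $r$ iterations, each costing $2n\cdot n^2M+O(M)$ queries. ∎

### B.2 Tuned Routes

All version spaces are cones, so we may replace the uniform prior by the standard Gaussian. This changes neither the balances nor the distribution of the labeling.

**Definition 10** *For $\kappa\in\{1,2\}$, a route $(a_1,\ldots,a_t)$ is $\kappa$-tuned if $|w_0-1|\le\kappa/\ell$ and, for each $1\le s\le t$,*

$$|g_{a_1\cdots a_s}(y)-5|\le\frac{\kappa}{10\ell^4},\qquad g_{a_1\cdots a_{s-1}a}(y)\le\kappa-2\ \text{ for all other directions $a$ at the node of $a_s$}.$$

At most one route to any node is tuned.

Fix a non-root node $v$ and a route $\pi$ to its parent. Let $Z$ be the vector of coordinates owned by nodes before $v$. Let $\mathbb{P}^Z$ be the Gaussian distribution of the other coordinates, with $Z$ held fixed.

The *frontier* consists of $v$ and the later siblings of $v$ and of its ancestors. Each direction $a$ of a frontier node extends exactly one prefix of $\pi$. Write $g_a$ and $c_a$ for the score and the cap of this extension.

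Suppose that $Z$ makes $\pi$ 2-tuned. For a direction $a$ of a frontier node $x$, we can write

$$g_a(y)=\tau(\langle a,y\rangle-\tau)-z_x,$$

where $z_x$ depends only on $Z$. If $x$ is a $j$-th child at depth $t$, then $z_x$ is within $1/5$ of $j/n-2t$, and the deviation is the same for siblings. Hence $z_x=O(1)$, and

$$z_x\ge z_v+1/n\qquad\text{for every frontier node }x\ne v. \tag{3}$$

Let $p=\mathbb{P}^Z(g_a(y)>0)$ for $a\in A_v$. For bounded $z$ we have $\mathbb{P}^Z(g_a(y)>z)=\Psi(T)$, where $T=w_0(\tau+(z+z_x)/\tau)=\tau+O(1/\tau)$. The Gaussian hazard rate at $T$ is $(1+o(1))\tau$. Therefore

$$p=\Theta\Big(\frac1{n^2M\ell}\Big),\qquad \mathbb{P}^Z(g_a(y)>z)=p\,e^{-(1+o(1))(z+z_x-z_v)}, \tag{4}$$

and $g_a(y)$ has density $\Theta(p)$ on bounded intervals.

Two standard Gaussians with correlation at most $1/\ell$ both exceed $T$ only if their sum exceeds $2T$. This has probability at most $e^{-T^2/(1+1/\ell)}=O(\ell\,\Psi(T)^2)$. So for distinct frontier directions,

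$$\mathbb{P}^Z\big(g_a(y)>-1,\ g_{a'}(y)>-1\big)=O(\ell p^2). \tag{5}$$

**Lemma 11** *Each pool form $h$ of reach at least $v$ has at most two frontier directions, called its triggers, with the following property. Suppose that $\pi$ is 2-tuned, all coordinates are small, and $h$ fires. If $h$ is a frontier cap $c_a$, then its trigger is $a$ and $g_a(y)>-1$. Otherwise $g_a(y)>1.9$ for some trigger $a$.*

**Proof** By Equation (2), any route to a proper ancestor of $v$ that is not a prefix of $\pi$ has score at most $0$. If the home of $h$ precedes $v$, then $h$ comes from a pair key at such an ancestor. The two scores sum to at most $5.1$, so by Lemma 8(1), $h$ does not fire.

Otherwise the path to the home of $h$ contains exactly one frontier node. Let the triggers be the directions taken at this node by the one or two routes that define $h$. If $h$ fires, one of these routes has score greater than $-1$, and greater than $1.9$ unless $h$ is a cap. By Equation (2), all its proper prefixes have score greater than $4$. So it follows $\pi$ until it enters the frontier node. Either it ends there, or its prefix at that node has score greater than $4$. ∎

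### B.3 Regular Targets

Run the greedy rule until all labels are determined. A state of the run is *calm* if all balances are less than $\Delta^{-3}$, and *busy* otherwise. Let $J=\Delta^4$, and define

$$E=\Big\{w:\ \|w\|_\infty\le\ell/10,\ \ \big|\|w_\circ\|/\sqrt n-1\big|\le n^{-1/4}\Big\}.$$

If $\|w\|_\infty\le\ell/10$ and $w_0\ge1/2$, then all coordinates are small and all outer forms are positive.

Suppose that $Z$ makes a route to the parent of $v$ 1-tuned. The *blind run for $v$* is the greedy run with the following answers. Forms of reach less than $v$ are answered according to $Z$, outer forms are answered $+1$, and forms of reach at least $v$ are answered $-1$. The run stops if the answers become inconsistent. It depends only on $Z$. For a target in $E$, it coincides with the real run until a query of reach at least $v$ is answered $+1$.

The *short list of $v$* is built from the first $J$ busy states of the blind run. It contains the triggers of the queries of reach at least $v$ made in these states. In addition, whenever the majority vote in such a state labels exactly one cap with home $v$ as positive, the list contains the last direction of that cap's route. The list has at most $3J$ directions.

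**Definition 12** *A target $w^*$ is regular if the following hold.*

1. *The run has at most $J$ busy states.*
2. *We have $w^*\in E$, and $\mathbb{P}_V(E)\ge1-M^{-3}$ in every state.*
3. *In every calm state, each ruler of the root key has its true labels with posterior probability at least $1-2\Delta^{-3}$. For each node $u$, if the first positive query of reach at least $u$ is the cap of a route $\pi$, then the same holds for the rulers of the single key of $\pi$ in all later calm states.*
4. *For each $v$ with a 1-tuned route to its parent, $g_a(y^*)\le-1$ for all $a$ on the short list of $v$.*

**Lemma 13** *The target is regular with probability $1-O(1/n)$.*

**Proof** There are $e^{O(D\ln n)}$ cells. So with probability at least $1-1/n$, the cell of the target has probability at least $e^{-\Delta}$. Each busy step multiplies $\mathbb{P}(V)$ by at most $1-\Delta^{-3}$, which gives item (1).

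Gaussian tail bounds give $\mathbb{P}(E^c)=M^{-\omega(1)}$. Posterior probabilities are nonnegative martingales, so item (2) follows from Doob's maximal inequality.

In a calm state, the majority vote is in $\mathcal H$ by Lemma 5. A ruler spans at most two dimensions, so its majority labels are implied by those of at most two members. They therefore have joint posterior probability at least $1-2\Delta^{-3}$.

Consider the first calm state in which item (3) refers to a given ruler. The majority labels of the ruler in this state are false with probability at most $2\Delta^{-3}$. By the maximal inequality, their posterior probability later drops to $1/2$ or less with probability at most $4\Delta^{-3}$. If neither happens, item (3) holds for this ruler. Each node contributes at most $D+1$ rulers, chosen at a stopping time, for a total of at most $\Delta^2$. So item (3) fails with probability at most $6/\Delta$.

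Finally, the short list depends only on $Z$. By Equation (4), item (4) fails with probability $O(\Delta J/M)$. ∎

### B.4 The Greedy Rule Does Not Skip Ahead

**Lemma 14** *Let the target be regular. Let $\pi a^*$ be a 1-tuned route to $v$, and let $u$ be the parent of $v$. Consider a calm state in which the following hold.*

1. *Either $u$ is the root, or the first positive query of reach at least $u$ has been made and was the cap of $\pi$.*
2. *No query of reach at least $v$ has been positive.*
3. *Every query of reach at least $v$ made in a calm state was a cap $c_a$ with $a\in A_v$.*

*Then the majority vote mislabels $c_{a^*}$. Moreover, if the next query has reach at least $v$, it is a cap $c_a$ with $a\in A_v$.*

**Proof** We first show that the posterior is concentrated on targets for which $\pi$ is 2-tuned. The single key of $\pi$ works for $w^*$, by Lemma 8(1). By regularity, with posterior probability at least $3/4$, a vector $w$ lies in $E$ and labels all rulers of this key as $w^*$ does.

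For such a $w$, Lemma 8(2) gives $w_0>0$ and $|y_i-y_i^*|\le4Q^{-8}$ on all coordinates owned by nodes up to $u$. Since $w_0=\|w_\circ\|/\|y_\circ\|$, we get $w_0/w_0^*=1+O(n^{-1/4})$. Hence $|w_i-w_i^*|=O(\ell n^{-1/4})$ on all these coordinates.

By Lemma 4(2) with $t=\ell^2$, these differences are all $O(\ell^3n^{-1/4})$ with posterior probability at least $1-M^{-3}$. Scores have norm $\ell^{O(1)}$, so on this event $\pi$ is 2-tuned. Call $Z$ *good* if it makes $\pi$ 2-tuned and $\|Z\|_\infty\le\ell/10$. We have shown that

$$\mathbb{P}_V(Z\text{ is good})\ge1-2M^{-3}. \tag{6}$$

Next, fix a good $Z$ consistent with the answers. The posterior given $Z$ is $\mathbb{P}^Z(\cdot\mid W)$, where $W$ is the corresponding slice of $V$. Let $\Gamma\subseteq A_v$ index the caps $c_a$ queried in calm states. Let $\Gamma'$ be the set of triggers of the queries of reach at least $v$ made in busy states, so that $|\Gamma'|\le2J$.

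Since $c_{a^*}$ is positive, $a^*\notin\Gamma$. Since $\Gamma'$ is contained in the target's short list of $v$, regularity gives $a^*\notin\Gamma'$.

Let $W_0$ be the event that no $c_a$ with $a\in\Gamma$ fires. Let $F$ be the event that $\|w\|_\infty>\ell/10$, or that $g_a(y)>-1$ for some $a\in\Gamma'$. By Lemma 11 and Equation (4),

$$W_0\setminus F\subseteq W\subseteq W_0,\qquad \mathbb{P}^Z(F)=O(Jp).$$

Except with probability $M^{-\omega(1)}$, the noise of every cap is at most $1/M$ in absolute value at $y$. Hence a frontier cap $c_a$ fires with probability $(1+O(1/M))\,\mathbb{P}^Z(g_a(y)>0)$. Given $Z$, this event depends only on the block of $a$.

Fix a frontier block. Write $W_0=W_1\cap W_2$, where $W_1$ concerns the caps in this block and $W_2$ concerns the others. These two events are independent. By Equation (4),

$$\mathbb{P}^Z(W_1)\ge1-O(Mp)=1-O(n^{-2}),\qquad \mathbb{P}^Z(W_2)\ge1-O(n^2Mp)\ge1/2.$$

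Therefore $\mathbb{P}^Z(W)=(1-O(n^{-2}))\,\mathbb{P}^Z(W_2)$. Any event $G$ that depends only on this block is independent of $W_2$, so

$$\mathbb{P}^Z(G\mid W)\le(1+O(n^{-2}))\,\mathbb{P}^Z(G). \tag{7}$$

For the block of $a^*$, Equation (5) also gives a lower bound:

$$\mathbb{P}^Z(c_{a^*}\text{ fires},\,W)\ \ge\ \big(p-O(p/M)-O(M\ell p^2)\big)\,\mathbb{P}^Z(W_2)-O(J\ell p^2).$$

Together these bounds show that

$$\mathbb{P}^Z(c_{a^*}\text{ fires}\mid W)=(1+O(n^{-2}))\,p. \tag{8}$$

Now let $h$ have reach at least $v$, and suppose that it is not a cap $c_a$ with $a\in A_v$. If $h$ is a frontier cap, then by Equations (3), (4) and (7),

$$\mathbb{P}^Z(h\text{ fires}\mid W)\le\Big(1-\frac1{2n}\Big)p. \tag{9}$$

Otherwise Lemma 11, with Equations (4) and (7), bounds this probability by $(2e^{-1.9}+o(1))\,p$. So Equation (9) holds again.

Finally, average Equations (8) and (9) over the posterior of $Z$. By Equation (6), the values of $Z$ that are not good contribute $O(M^{-3})=o(p/n)$. Thus $c_{a^*}$ is positive with posterior probability less than $1/2$, and with strictly larger probability than $h$. It follows that the majority vote labels $c_{a^*}$ as negative, and that the balance of $c_{a^*}$ exceeds that of $h$. ∎

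**Lemma 15** *Let the target be regular, and let $\sigma$ be a 1-tuned route to a non-root node $v$. Then the first positive query of reach at least $v$ is the cap of $\sigma$. Up to this query, all queries of reach at least $v$ made in calm states are caps with home $v$, and the majority vote is wrong in every state.*

**Proof** We use induction on the depth of $v$. Write $\sigma=\pi a^*$. Start just after the cap of $\pi$ is queried, or at the beginning of the run if $\pi$ is empty. By the induction hypothesis, the vote has been wrong so far, and the three conditions of Lemma 14 hold. Consider the subsequent states, until a query of reach at least $v$ is positive.

In a calm state, Lemma 14 shows that the vote is wrong and that its third condition is preserved. By tuning, the only cap $c_a$ with $a\in A_v$ that is positive is $c_{a^*}$.

In a busy state, the run still coincides with the blind run. A query of reach at least $v$ has its triggers on the short list, so it is negative by regularity and Lemma 11. The true labeling has exactly one positive cap with home $v$, namely $c_{a^*}$. If the vote were right, then $a^*$ would be on the short list, contradicting regularity.

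The vote is right at the end of the run. So a positive query of reach at least $v$ does occur, and by the above it is $c_{a^*}$. ∎

### B.5 Proof of Theorem 3

Call a leaf $v$ *hard* if some route $\pi a$ to it is 1-tuned, and $c_a$ is not among the first $n^2M/2$ queries with home $v$ in the blind run for $v$.

We bound the probability that a given leaf is hard by revealing the coordinates in order. The empty route is 1-tuned with probability $\Theta(1/\ell)$. Let $v$ be a node on the path to the leaf, and suppose that $Z$ makes a route $\pi$ to its parent 1-tuned. By Equations (4) and (5) and the independence of the blocks, each extension $\pi a$ is 1-tuned with probability at least

$$\big(\Omega(p/\ell^4)-O(M\ell p^2)\big)\big(1-O(n^2Mp)\big)=\Omega(p/\ell^4).$$

These events are disjoint. At the leaf, the blind run depends only on $Z$ and excludes at most half of the directions. So each of the $r$ steps succeeds with probability $\Omega(n^2Mp/\ell^4)=\Omega(\ell^{-5})$. Each leaf is therefore hard with probability at least $\chi$, for some $\chi=\Omega(\ell^{-5r-1})$.

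There are $n^r$ leaves, so with probability at least $\chi/2$, at least $\chi n^r/2$ of them are hard. By Lemma 13, with probability at least $\chi/3$ this happens and the target is also regular.

For such a target, Lemma 15 shows that the run makes at least $n^2M/2$ queries at each hard leaf before it queries the positive cap of that leaf. The vote is wrong until the last of these caps is queried. Thus the vote is wrong after each of the first

$$N_0=\chi\,n^{r+2}M/4$$

queries.

Now take the direct sum of $n$ copies of the pool, on disjoint sets of coordinates, and scale all points to unit length. Under the Gaussian prior, the posterior is always a product over the copies. The greedy run on the sum is therefore an interleaving of $n$ independent greedy runs. With probability at least $1-(1-\chi/3)^n=1-o(1)$, the event above occurs in some copy. In that case the vote on the sum is wrong after each of the first $N_0$ queries.

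The sum has dimension $d=n^{r+3+o(1)}$ and $n^{O(1)}$ points. By Lemma 9, it has $\mathrm{OPT}=O(n^4M)$. Hence

$$N_0/\mathrm{OPT}\ \ge\ n^{r-2-o(1)}\ =\ d^{\,1-5/(r+3)-o(1)}.$$

Choosing $r$ with $5/(r+3)<\epsilon$ completes the proof. ∎
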